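# A Characterization of Semi-Supervised Adversarially Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-supervised PAC learning of real-valued predictors that are robust to test-time attacks. Attias and Hanneke (2023) asked how much unlabeled data can help in this problem. We answer by characterizing the labeled sample complexity when unlabeled data is unlimited. For the cutoff loss, it is linear in a shattering dimension of *pairs* of conflicting examples, in both the realizable and agnostic settings. For the $\ell_p$ losses, it is characterized by a one-sided covering number, which we bound by a dimension of the same kind. These dimensions can equal one for a class that no supervised algorithm learns. The answer differs from the binary case in two ways. Unlabeled data removes the extra label cost of robustness if the cutoff may grow by a factor above two, and can fail to do so below two. Moreover, the required unlabeled sample can be arbitrarily larger than a supervised sample. As a byproduct, the robust shattering dimension characterizes the labeled sample complexity of agnostic robust classification.

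## 1 Introduction

A regression model under attack must stay accurate on every allowed perturbation of its input. This couples the predictions on different inputs, since their perturbation sets may overlap. Unlabeled data shows which overlaps occur, so it may save labels even in a distribution-free model.

Attias, Hanneke and Mansour [5] proved that it does for binary classification. Attias and Hanneke [4] then developed the supervised theory of robust regression, and asked in their concluding discussion (question (iii)): *"To what extent can we benefit from unlabeled samples for learning real-valued functions?"* This paper addresses their question.

The model is as follows. Let $\mathcal H\subseteq[0,1]^{\mathcal X}$ be a nonempty class on a countable domain, and let $\mathcal U:\mathcal X\to2^{\mathcal X}$ be any perturbation function with $x\in\mathcal U(x)$. The robust residual of a predictor $f$ on an example $(x,y)$ is
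$$r(f;x,y)=\sup_{z\in\mathcal U(x)}|f(z)-y|.$$
We say that $f$ **$a$-fits** $(x,y)$ if $r(f;x,y)\le a$. Under the cutoff loss, the learner is given $a<b$ and should $b$-fit almost as much of the distribution as the best hypothesis $a$-fits. Under the $\ell_p$ loss, it competes on the expectation of $r^p$. Our main concern is the number of labels. We do not consider running time.

**Background.** Two dimensions of Montasser, Hanneke and Srebro [20] appear in the binary theory. The dimension $\mathrm{VC}_{\mathcal U}$ is the largest number of inputs whose entire perturbation sets can be labeled in all possible ways. The robust shattering dimension $\mathrm{RS}_{\mathcal U}$ is the largest number of pairs $(x_i^+,x_i^-)$, each with intersecting perturbation sets, on which $\mathcal H$ realizes every combination of the alternatives "$h=1$ on $\mathcal U(x_i^+)$" and "$h=0$ on $\mathcal U(x_i^-)$".

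The key idea of [5] is to turn each hypothesis into a *partial concept*, undefined wherever the hypothesis is not robust. This yields realizable robust learning with $\tilde O(\mathrm{VC}_{\mathcal U}/\epsilon)$ labels. We apply the same idea to a different domain, whose points are pairs of examples.

**Definition 1.1 (Conflicts and stability).** A *$b$-conflict* is a pair of examples $((x^+,y^+),(x^-,y^-))$ with
$$\mathcal U(x^+)\cap\mathcal U(x^-)\ne\emptyset\qquad\text{and}\qquad y^+-y^->2b.$$
We allow $x^+=x^-$. A function $h$ is *$a$-stable* at $x$ if $\sup_{\mathcal U(x)}h-\inf_{\mathcal U(x)}h\le2a$.

No predictor $b$-fits both examples of a $b$-conflict. A function is $a$-stable at $x$ exactly when it $a$-fits $(x,y)$ for some $y$.

**Definition 1.2 (RS and SRS dimensions).** Let $0\le a\le b<1/2$. A sequence of $b$-conflicts $((x_i^+,y_i^+),(x_i^-,y_i^-))$, $i\in[d]$, is *$a$-shattered* if for every $\sigma\in\{+,-\}^d$ some $h_\sigma\in\mathcal H$ $a$-fits $(x_i^{\sigma_i},y_i^{\sigma_i})$ for all $i$. It is *stably $a$-shattered* if each $h_\sigma$ can also be chosen $a$-stable at all the inputs $x_i^+,x_i^-$. The suprema of the lengths of such sequences are denoted by $\mathrm{RS}(a,b)$ and $\mathrm{SRS}(a,b)$, respectively.

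For $a<b$, choosing a common perturbation in each conflict shows that $\mathrm{SRS}(a,b)\le\mathrm{RS}(a,b)\le\mathrm{fat}(\mathcal H,b-a)$, where $\mathrm{fat}$ is the fat-shattering dimension. For binary classes, $\mathrm{SRS}=\mathrm{VC}_{\mathcal U}$ and $\mathrm{RS}=\mathrm{RS}_{\mathcal U}$ (Lemma 6.1).

**Main contributions.**

- In Section 3, we show that the binary answer does not carry over. There is a class for which non-robust prediction needs no labels, while robust prediction at any cutoff $b<2a$ is impossible even when the marginal is known.

- In Section 4, we show that the realizable labeled sample complexity is $\tilde\Theta(\mathrm{SRS}/\epsilon)$. The upper and lower bounds use cutoffs that differ by an arbitrarily small $\gamma$, and depend on $1/\gamma$ only through logarithms. For $b>2a$, we deduce that robustness costs essentially no labels beyond non-robust prediction. Our unlabeled sample size is linear in the effective support size of the marginal, and this dependence is necessary.

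- In Section 5, we show that the agnostic labeled sample complexity for the cutoff loss lies between $\Omega(\mathrm{RS}/\epsilon)$ and $\tilde O(\mathrm{RS}/\epsilon^2)$. For the $\ell_p$ losses, we characterize it for every marginal, up to factors polynomial in $1/\epsilon$. These guarantees compete with the optimal error itself, and they hold for some classes that are not learnable from labeled data alone.

- In Section 6, we return to classification. For optimal robust error $\eta$, we obtain error $\eta+\epsilon$ from $\tilde O(\mathrm{RS}_{\mathcal U}/\epsilon^2)$ labels. The algorithm of [5] guarantees $3\eta+\epsilon$. Earlier guarantees of $\eta+\epsilon$ required supervised learnability, which can fail when $\mathrm{RS}_{\mathcal U}=1$.

**Related work.** *Adversarially robust learning.* VC classes are robustly learnable [20], and their sample complexity is now known to be linear in the VC dimension [15, 19]. Supervised robust classification is characterized by the global one-inclusion graph [21]. For regression, [4] gives supervised bounds of $\tilde O(\mathrm{fat}\cdot\mathrm{fat}^*/\epsilon)$ in the realizable case and $\tilde O(\mathrm{fat}\cdot\mathrm{fat}^*/\epsilon^2)$ in the agnostic case, where $\mathrm{fat}^*$ is the dual dimension. Unlabeled data has been analyzed for robust classification [3, 5, 11] and for robust linear regression [22]. Bhagoji et al. [9] used a convex program on a conflict graph to compute the optimal robust loss of a known distribution. Our potential function is a program of that type.

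*Learning with a known marginal.* Covering numbers characterize standard classification under a fixed marginal [8], and a known marginal is the usual idealization of unlimited unlabeled data [7]. Generating random candidates from guessed labels and selecting among them with true labels is the method of Hopkins et al. [17]; see also [6]. Our main technical contribution is a bound on the number of candidates (Lemma 4.2). It resembles a graph container lemma [18], and its proof uses exponential potentials from boosting [14].

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$ with marginal $\mathcal D_{\mathcal X}$. For $f:\mathcal X\to[0,1]$ and $1\le p<\infty$, define
$$\mathrm{err}_a(f;\mathcal D)=\Pr_{\mathcal D}[r(f;x,y)>a],\qquad R_p(f;\mathcal D)=\mathbb E_{\mathcal D}[r(f;x,y)^p].$$
We call $\mathcal D$ *$a$-realizable* if $\mathrm{err}_a(h;\mathcal D)=0$ for some $h\in\mathcal H$. Throughout, $\epsilon,\delta\in(0,1/2)$. We take $b<1/2$, since otherwise the constant $1/2$ fits every example.

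**Definition 2.1 (Semi-supervised robust regression).** A learner receives independent samples $S^l\sim\mathcal D^{m_l}$ and $S^u\sim\mathcal D_{\mathcal X}^{m_u}$. It may be randomized and improper. With probability at least $1-\delta$, its output $f$ must satisfy the following.

- *Realizable $(a,b)$-regression:* $\mathrm{err}_b(f;\mathcal D)\le\epsilon$, provided that $\mathcal D$ is $a$-realizable.
- *Agnostic $(a,b)$-regression:* $\mathrm{err}_b(f;\mathcal D)\le\inf_{h\in\mathcal H}\mathrm{err}_a(h;\mathcal D)+\epsilon$.
- *$\ell_p$ regression:* $R_p(f;\mathcal D)\le\inf_{h\in\mathcal H}R_p(h;\mathcal D)+\epsilon$.

The *labeled sample complexity* is the least $m_l$ for which some learner succeeds on every admissible $\mathcal D$, where $m_u$ may depend on $\mathcal D_{\mathcal X}$.

With $m_u=0$, these are the models of [4], up to the convention for residuals exactly at the cutoff. Their parameters are $\eta=a$ and $\beta=b-a$.

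Our lower bounds on the labeled sample complexity hold even if the learner is given $\mathcal D_{\mathcal X}$. Our upper bounds all use
$$m_u=O\left(\frac{N+\log\frac1\delta}{\epsilon^2}\right),\tag{1}$$
where $N$ is the size of a smallest set of $\mathcal D_{\mathcal X}$-mass at least $1-\epsilon/64$. The number of labels does not depend on $N$.

**Partial concept classes [1].** A partial concept is a function with values in $\{0,1,\star\}$, where $\star$ means undefined. A class shatters a set if it realizes every $\{0,1\}$-pattern on it, and its VC dimension is the largest size of a shattered set. The one-inclusion algorithm learns such a class from a number of examples linear in its VC dimension. Appendix A states this and the other standard results we use.

## 3 Warm-up: predicting the labels is not enough

The algorithm of [5] learns a non-robust predictor $g$, labels the unlabeled sample with $g$, and runs a supervised robust learner. Consider the same steps in regression. If $g$ predicts labels within $c$, then the target fits the pseudo-labels within $a+c$. A predictor that does equally well fits the true labels within $a+2c$. In general we cannot have $c<a$, so this reasoning only reaches the cutoff $3a$.

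Part of this loss is inherent.

**Proposition 3.1.** *Let $a=1/8$. There are $\mathcal H$, $\mathcal U$ and a fixed function $g$ with the following properties.*

1. *For every $a'\in[a,2a)$ and every $a'$-realizable distribution, $|g(x)-y|\le a'$ almost surely.*
2. *For every $b\in(a,2a)$, the labeled sample complexity of realizable $(a,b)$-regression is infinite at $\epsilon=\delta=1/20$.*

Thus the difficulty of predicting $y$ from $x$ does not determine the number of labels. The next lemma shows that it suffices to look at pairs of examples.

**Lemma 3.2.** *If a finite set $I$ of examples contains no $b$-conflict, then some function $f_I:\mathcal X\to[0,1]$ $b$-fits all of $I$.*

Robust regression is therefore a search for a heavy independent set in the graph of conflicts. (The proofs are in Appendix B.)

## 4 Near-optimal semi-supervised sample complexity

We first give a procedure that generates a random independent set without using any true labels. We then use it to build the learner and prove nearly matching bounds. (The proofs are in Appendix C.)

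The examples fitted by a hypothesis form an independent set. We convert it into a partial concept on the edges.

**Definition 4.1.** Let $G=(V,E)$ be a finite simple graph and let $S\subseteq V$ be independent. For $e\in E$, let $S^\star(e)$ be the endpoint of $e$ in $S$ if there is one, and $\star$ otherwise. For a family $\mathcal S$ of independent sets, let $\mathcal S^\star=\{S^\star:S\in\mathcal S\}$. Identifying the endpoints of each edge with $0$ and $1$ makes $\mathcal S^\star$ a partial concept class on $E$.

Let $V'$ be the set of non-isolated vertices. For positive weights $w$ on $V'$, define
$$\Phi(w)=\min\Big\{\sum_{u\in V'}w(u)\exp(-s(u))\ :\ s\in\mathbb R^{V'},\ \ s(u)+s(v)\le0\ \text{ for all }\{u,v\}\in E\Big\}.\tag{2}$$
The minimum is attained, and a minimizer $s$ has multipliers $\lambda:E\to[0,\infty)$ satisfying
$$w(u)\exp(-s(u))=\sum_{e\ni u}\lambda(e)\qquad\text{for all }u\in V'.\tag{3}$$
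We verify both facts in Appendix C.

> **Algorithm 1: Random independent set**
>
> **Input:** A graph $G$, a distribution $\nu$ with full support on $V$, a family $\mathcal S$ of independent sets, an integer $d\ge\max\{1,\mathrm{VC}(\mathcal S^\star)\}$, and $\xi\in(0,1/2]$.
>
> If $E=\emptyset$, output $V$. Otherwise set $n=12d$, $T=\lceil15\ln(1/\xi)\rceil$, and $w_0=\nu|_{V'}$. For $t=0,\dots,T-1$:
>
> 1. Solve (2) for $w_t$, obtaining $s_t$ and $\lambda_t$. Let $\kappa_t(u,\cdot)$ be the distribution on the edges at $u$ that is proportional to $\lambda_t$.
> 2. Independently for $i\in[n]$, draw $u_i\sim\nu(\cdot\mid V')$ and $e_i\sim\kappa_t(u_i,\cdot)$. Give $e_i$ the pseudo-label $u_i$.
> 3. Run the one-inclusion algorithm for $\mathcal S^\star$ on $(e_i,u_i)_{i\in[n]}$. It assigns an endpoint $o_t(e)$ to every edge $e$.
> 4. Set $L_t(u)=\Pr_{e\sim\kappa_t(u,\cdot)}[o_t(e)\ne u]$ and $w_{t+1}(u)=w_t(u)(1-L_t(u)/2)$.
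>
> **Output:** $I=(V\setminus V')\cup\{u\in V':s_T(u)>0\}$, where $s_T$ solves (2) for $w_T$.

**Algorithm motivation.** By (3), each edge contributes equally to the potential at its two endpoints. Whichever endpoint is chosen, $\Phi$ drops by a constant factor. Hence only $O(\log(1/\xi))$ rounds are needed, however large the graph is. Each round guesses only $O(d)$ pseudo-labels. If the guesses resemble a suitably weighted sample from a target set $S$, the one-inclusion algorithm protects most of the weight of $S$.

**Lemma 4.2.** *The output $I$ of Algorithm 1 is always independent. For every $S\in\mathcal S$,*
$$\Pr[\nu(S\setminus I)\le\xi]\ \ge\ q(d,\xi):=\Big(\tfrac12\big(\xi2^{-T}\big)^{n}\Big)^T=\exp\Big(-O\big(d\log^2\tfrac1\xi\big)\Big).$$

For $\gamma>0$, let $Y_\gamma=\{0,1/K,\dots,1\}$ with $K=\lceil1/\gamma\rceil$. The following learner handles both settings of the cutoff loss.

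> **Algorithm 2: Semi-supervised robust regressor**
>
> **Input:** Samples $S^l,S^u$, cutoffs $a<b$, a slack $\gamma\in(0,(b-a)/2]$, and $\epsilon,\delta$.
>
> 1. Let $\mu$ be the empirical distribution of $S^u$, and let $X_0$ be its support. Let $G$ be the graph of $(b-\gamma)$-conflicts on $V=X_0\times Y_\gamma$. Set $\nu=\mu\times\mathrm{Unif}(Y_\gamma)$.
> 2. For $h\in\mathcal H$, let $S_h$ be the set of vertices that $h$ $(a+\gamma)$-fits.
>    - *Realizable case:* let $\mathcal S$ consist of the sets $S_h$ with $h$ $(a+\gamma)$-stable on all of $X_0$, and let $d=1+\mathrm{SRS}(a+\gamma,b-\gamma)$.
>    - *Agnostic case:* let $\mathcal S$ consist of all the sets $S_h$, and let $d=1+\mathrm{RS}(a+\gamma,b-\gamma)$.
> 3. Set $\xi=\epsilon/(8|Y_\gamma|)$. Run Algorithm 1 independently $\lceil\ln(3/\delta)/q(d,\xi)\rceil$ times. Convert each output $I$ into a candidate $f_I$ by Lemma 3.2 with cutoff $b-\gamma$.
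>
> **Output:** A candidate that $b$-fits the largest number of examples in $S^l$.

**Algorithm outline and guarantees.** The partial class $\mathcal S^\star$ has VC dimension at most $d$. By Lemma 4.2, some run is likely to contain almost all the grid examples fitted by the target. On most inputs, the resulting candidate $b$-fits *every* label that the target $a$-fits. The true labels are needed only to select a candidate, at a cost logarithmic in the number of candidates.

**Theorem 4.3.** *For every $\mathcal H$, $\mathcal U$, $a<b$ and $\gamma\in(0,(b-a)/2]$, Algorithm 2 solves realizable $(a,b)$-regression with $m_u$ as in (1) and*
$$m_l=O\left(\frac{1+\mathrm{SRS}(a+\gamma,b-\gamma)}{\epsilon}\log^2\frac1{\gamma\epsilon}+\frac{\log\frac1\delta}{\epsilon}\right).$$

The corresponding lower bound holds for each individual class.

**Theorem 4.4.** *Let $0<\gamma<b-a$, $\epsilon\le1/32$ and $\delta\le1/8$. If $\mathrm{SRS}(a,b)\ge2$, then realizable $(a+\gamma,b)$-regression requires*
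$$m_l=\Omega\left(\frac{\mathrm{SRS}(a,b)}{\epsilon\log\frac1\gamma}+\frac{\log\frac1\delta}{\epsilon}\right),$$
*even when the marginal is known.*

**Corollary 4.5.** *The realizable labeled sample complexity is finite for all $a<b$ and all $\epsilon,\delta$ if and only if $\mathrm{SRS}(a,b)<\infty$ for all $a<b$.*

**Robust vs. non-robust prediction.** Proposition 3.1 separates the two tasks below the cutoff $2a$. The separation disappears above it, as the next theorem shows when $\gamma$ is small and $c$ is slightly above $a+2\gamma$.

**Theorem 4.6.** *Let $c,\gamma>0$ and $b=a+c+3\gamma<1/2$. Suppose that on every $(a+2\gamma)$-realizable distribution, the marginal and $m_0$ labeled examples suffice to find $g$ with $\Pr[|g(x)-y|>c]\le1/32$, with probability at least $7/8$. Then realizable $(a,b)$-regression has labeled sample complexity*
$$O\left(\frac{1+m_0}{\epsilon}\log^3\frac1{\gamma\epsilon}+\frac{\log\frac1\delta}{\epsilon}\right).$$

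**The unlabeled sample size.** In realizable classification, an unlabeled sample of about the supervised size already gives the full saving [5]. In regression it does not, and the linear dependence on $N$ in (1) is necessary.

**Theorem 4.7.** *Let $a=1/8$, $b=3/16$ and $\gamma=1/64$. For every $n\ge1$ there are $\mathcal H$ and $\mathcal U$ with the following properties.*

1. *$\mathrm{SRS}(a+\gamma,b-\gamma)=0$.*
2. *Realizable $(a,b)$-regression is possible with $m_l=O((n+\log\frac1\delta)/\epsilon)$ and $m_u=0$.*
3. *For every multiple $N$ of $n$, every learner with $m_l\le n/4$ and $m_u\le N/4$ fails at $\epsilon=\delta=1/20$ on some $a$-realizable distribution supported on $N$ inputs.*

## 5 Agnostic robust regression

In the agnostic setting, the best hypothesis need not be stable on the support of the marginal. For the cutoff loss, this replaces SRS by RS. (The proofs are in Appendix D.)

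**Theorem 5.1.** *For every $\mathcal H$, $\mathcal U$, $a<b$ and $\gamma\in(0,(b-a)/2]$, Algorithm 2 solves agnostic $(a,b)$-regression with $m_u$ as in (1) and*
$$m_l=O\left(\frac{1+\mathrm{RS}(a+\gamma,b-\gamma)}{\epsilon^2}\log^2\frac1{\gamma\epsilon}+\frac{\log\frac1\delta}{\epsilon^2}\right).$$

**Theorem 5.2.** *For $\epsilon,\delta<1/48$, agnostic $(a,b)$-regression requires $m_l\ge(\mathrm{RS}(a,b)-1)/(576\epsilon)$, even when the marginal is known.*

Hence the agnostic labeled sample complexity is finite for all $a<b$ and all $\epsilon,\delta$ exactly when $\mathrm{RS}(a,b)$ is finite for all $a<b$. The factor $1/\epsilon^2$ cannot be improved in general. The problem includes standard binary classification, whose $\Omega(\mathrm{VC}/\epsilon^2)$ lower bound uses a fixed marginal [2, Chapter 5].

We turn to the $\ell_p$ losses. The relevant covers are one-sided: a candidate may be much better than the hypothesis it covers, and its gains on some inputs offset its losses on others.

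**Definition 5.3.** Let
$$\Delta_p(f,h;x)=\sup_{y\in[0,1]}\big(r(f;x,y)^p-r(h;x,y)^p\big).$$
For a marginal $\mu$, define
$$\mathrm{Ent}_p(\epsilon;\mu)=\inf_\Pi\ \sup_{h\in\mathcal H}\ \ln\frac1{\Pi\{f:\mathbb E_{x\sim\mu}\Delta_p(f,h;x)\le\epsilon\}},$$
where $\Pi$ ranges over distributions on $[0,1]^{\mathcal X}$.

**Theorem 5.4.** *Fix a marginal $\mu$. Let $m$ be the least number of labels that suffices for $\ell_p$ regression on all distributions with the known marginal $\mu$. Then*
$$\frac{\epsilon^2\,\mathrm{Ent}_p(3\epsilon;\mu)}{3\ln^2(\lceil p/\epsilon\rceil+1)}-1\ \le\ m\ \le\ O\left(\frac{\mathrm{Ent}_p(\epsilon/8;\mu)+\log\frac1\delta}{\epsilon^2}\right).$$
*The upper bound is also achieved without knowing $\mu$, with $m_u$ as in (1).*

In particular, the labeled sample complexity is finite for all $\epsilon,\delta$ exactly when $\sup_\mu\mathrm{Ent}_p(\epsilon;\mu)<\infty$ for all $\epsilon$. Lemma 4.2 bounds this quantity combinatorially.

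**Definition 5.5 (Robust fat-shattering dimension).** Let $\mathrm{Rfat}(\gamma)$ be the supremum of the lengths of sequences $(x_i^+,x_i^-,t_i)$, with $\mathcal U(x_i^+)\cap\mathcal U(x_i^-)\ne\emptyset$, that have the following property. For every sign vector $\sigma$, some $h\in\mathcal H$ satisfies $\sigma_i(h(z)-t_i)\ge\gamma$ for all $i$ and all $z\in\mathcal U(x_i^{\sigma_i})$.

As before, $\mathrm{Rfat}(\gamma)\le\mathrm{fat}(\mathcal H,\gamma)$.

**Theorem 5.6.** *For every marginal $\mu$,*
$$\mathrm{Ent}_p(\epsilon;\mu)=O\Big(\big(1+\mathrm{Rfat}(\tfrac{\epsilon}{6p})\big)\log^2\tfrac p\epsilon\Big).$$
*Consequently, $\ell_p$ regression has labeled sample complexity*
$$O\left(\frac{1+\mathrm{Rfat}(\frac{\epsilon}{48p})}{\epsilon^2}\log^2\frac p\epsilon+\frac{\log\frac1\delta}{\epsilon^2}\right).$$

The saving over supervised learning can be infinite in all three models at once.

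**Proposition 5.7.** *There are $\mathcal H$ and $\mathcal U$ for which $\mathrm{SRS}$, $\mathrm{RS}$ and $\mathrm{Rfat}$ are at most $1$ at every scale, but $\mathcal H$ is not learnable with $m_u=0$ in any model of Definition 2.1.*

**Open question.** Our characterizations allow $m_u$ to depend on the marginal, and Theorem 4.7 shows that forbidding this changes the answer. Which parameter determines the number of labels when $m_u$ must be bounded uniformly over all marginals?

## 6 Agnostic robust classification at the optimal error

Our results also give a new bound for binary classes under the robust 0-1 loss. (The proofs are in Appendix E.)

**Lemma 6.1.** *Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, $0\le a\le b<1/2$ and $0<\gamma\le1/2$. Then $\mathrm{SRS}(a,b)=\mathrm{VC}_{\mathcal U}$ and $\mathrm{RS}(a,b)=\mathrm{Rfat}(\gamma)=\mathrm{RS}_{\mathcal U}$.*

**Corollary 6.2.** *Let $\eta$ be the optimal robust error of a binary class. Robust error $\eta+\epsilon$ is achievable with $m_u$ as in (1) and*
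$$m_l=O\left(\frac{1+\mathrm{RS}_{\mathcal U}}{\epsilon^2}\log^2\frac1\epsilon+\frac{\log\frac1\delta}{\epsilon^2}\right).$$
*For $\epsilon,\delta<1/48$, it requires $m_l\ge(\mathrm{RS}_{\mathcal U}-1)/(576\epsilon)$, even when the marginal is known.*

A lower bound of order $\mathrm{RS}_{\mathcal U}/\epsilon^2$ is stated in [5]. The hard distributions in its proof sketch have different marginals, so we do not rely on it here.

## Appendix A. Additional preliminaries for Section 2

**Fact A.1 (One-inclusion algorithm [1, 16]).** Let $\mathcal F$ be a partial class of VC dimension at most $d$ on a finite domain. There is a deterministic map from samples of size $n$ to total binary functions whose expected error is at most $d/(n+1)$ on every distribution realized by a member of $\mathcal F$. On non-realizable samples, we fix its output arbitrarily.

**Fact A.2 (Estimating the marginal).** With $m_u$ as in (1), the empirical distribution $\mu$ of $S^u$ satisfies $\mathrm{TV}(\mu,\mathcal D_{\mathcal X})\le\epsilon/32$ with probability at least $1-\delta/3$.

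To see this, write the distance as $\sum_x(\mathcal D_{\mathcal X}(x)-\mu(x))_+$. The inputs outside the set that defines $N$ contribute at most $\epsilon/64$. By Cauchy–Schwarz, the others contribute at most $\sqrt{N/m_u}$ in expectation. Changing one observation changes the distance by at most $1/m_u$, so McDiarmid's inequality gives the claim.

**Fact A.3 (Selection from a list).** Consider empirical risk minimization over $M$ fixed predictors with a loss in $[0,1]$. By Hoeffding's inequality, $O(\log(M/\delta)/\epsilon^2)$ examples give risk within $\epsilon/2$ of the best in the list. If some predictor in the list has risk at most $\epsilon/4$, then by the multiplicative Chernoff bounds $O(\log(M/\delta)/\epsilon)$ examples give risk at most $\epsilon$. Each guarantee holds with probability at least $1-\delta/3$.

**Fact A.4 (Exponential weights [12, Theorem 2.2]).** Let $g_1,\dots,g_T:Y\to[-1,1]$ with $|Y|=k$, and let $P_t(y)\propto\exp(\theta\sum_{s<t}g_s(y))$ for some $\theta>0$. Then
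$$\max_{y\in Y}\sum_tg_t(y)\le\sum_t\mathbb E_{P_t}g_t+\frac{\ln k}\theta+\frac{\theta T}2.$$

**Fact A.5 ([10, 13]).** There is a class $\mathcal C\subseteq W^J$, with $J$ and $W$ countable, that has Natarajan dimension $1$ and is not PAC learnable in the realizable multiclass model. The dimension bound means that there are no distinct $j_1,j_2\in J$ on which $\mathcal C$ realizes a product $\{w_1,w_1'\}\times\{w_2,w_2'\}$ with $w_i\ne w_i'$.

The class in [10] has infinite DS dimension, which rules out learning [13]. Restricting it to a finite witness for each value of that dimension gives countable $J$ and $W$.

## Appendix B. Proofs for Section 3

**A construction.** We use the following functions for both Proposition 3.1 and Theorem 4.7. Identify signs with $\pm1$, and let
$$\mathcal X=\{z_j,x_j^+,x_j^-:j\in\mathbb N\},\qquad\mathcal U(x_j^s)=\{x_j^s,z_j\},\qquad\mathcal U(z_j)=\mathcal X.$$
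For $\tau\in\{\pm1\}^{\mathbb N}$ and a set $A$ of inputs of the form $x_j^s$, define
$$h_{\tau,A}(z_j)=\frac12+\frac{\tau_j}8,\qquad h_{\tau,A}(x_j^s)=\begin{cases}\frac12+\frac{2s+\tau_j}8,&x_j^s\in A,\\0,&\text{otherwise.}\end{cases}$$
At $x_j^s\in A$, the two values on the perturbation set differ by $1/4$, and their midpoint is
$$y(s,\tau_j)=\frac12+\frac{s+\tau_j}8.$$
For $a'\ge1/8$, the $a'$-fitted labels at this input are therefore those within $a'-1/8$ of $y(s,\tau_j)$. At every other input, the values on the perturbation set span at least $3/8$. If $A$ contains all the $x_j^s$, they span at least $1/2$ at each $z_j$.

Note that $y(1,1)=3/4$ and $y(-1,-1)=1/4$. For $b<1/4$, no value of $f(z_j)$ is within $b$ of both. This gives the following observation.

**(B)** *If $(s,\tau_j)$ is uniform and independent of $f$, and $b<1/4$, then $f$ fails to $b$-fit $(x_j^s,y(s,\tau_j))$ with probability at least $1/4$.*

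**Proof of Proposition 3.1.** Let $A$ contain every $x_j^s$, and let $\mathcal H=\{h_{\tau,A}:\tau\in\{\pm1\}^{\mathbb N}\}$. For $a'<1/4$, an $a'$-realizable distribution is supported on the inputs $x_j^s$. The function $g(x_j^s)=1/2+s/8$ is within $1/8$ of $y(s,\tau_j)$, and hence within $a'$ of the label. This proves the first claim.

For the second claim, take the uniform marginal on $\{x_j^s:j\le N,\ s=\pm1\}$, with labels $y(s,\tau_j)$ and uniformly random $\tau$. The index $j$ of a test input is absent from the labeled sample with probability at least $1-m_l/N$, and then (B) applies. For $N\ge2m_l$, the expected error is at least $1/8$. A successful learner would have expected error at most $\epsilon+\delta=1/10$. ∎

**Proof of Lemma 3.2.** For $z\in\mathcal X$, let $Y(z)=\{y:(x,y)\in I\text{ for some }x\text{ with }z\in\mathcal U(x)\}$. Since $I$ has no $b$-conflict, $Y(z)$ has diameter at most $2b$. Let $f_I(z)$ be the midpoint of its extreme values, or $0$ if it is empty. Then $f_I(z)$ is within $b$ of every element of $Y(z)$. ∎

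## Appendix C. Proofs for Section 4

**Proof of Lemma 4.2.** The claim is immediate if $E=\emptyset$, so assume otherwise.

*The algorithm is well defined.* The vector $s=0$ is feasible in (2). Any feasible vector with no larger objective value satisfies $s(u)\ge\ln(w(u)/\sum_vw(v))$ for all $u$. Every vertex of $V'$ has a neighbor, so the constraints also bound each $s(u)$ from above. The minimum is therefore attained. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at a minimizer, and they give (3). The left side of (3) is positive, so $\kappa_t(u,\cdot)$ is defined.

The output is independent, because adjacent vertices cannot both have $s_T>0$.

*The potential always decreases.* Summing (3) over $u$ gives $\Phi(w_t)=2\sum_e\lambda_t(e)$. Each edge has exactly one endpoint different from $o_t(e)$, so
$$\sum_uw_t(u)\exp(-s_t(u))L_t(u)=\sum_u\sum_{e\ni u}\lambda_t(e)\,\mathbb I[o_t(e)\ne u]=\sum_e\lambda_t(e)=\frac{\Phi(w_t)}2.$$
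The vector $s_t$ remains feasible for $w_{t+1}$. Hence $\Phi(w_{t+1})\le\frac34\Phi(w_t)$. We have $\Phi(w_0)\le1$, and $s_T\le0$ on $V'\setminus I$, so
$$\sum_{u\in V'\setminus I}w_T(u)\le\Phi(w_T)\le(3/4)^T.\tag{4}$$

*A second potential for the target.* Fix $S\in\mathcal S$ and put $S'=S\cap V'$. Since $S\setminus I\subseteq S'$, we may assume that $\nu(S')>\xi$. Define
$$\Psi_t=\sum_{u\in S'}\frac{\nu(u)^2}{w_t(u)},\qquad Q_t(u)=\frac{\nu(u)^2}{w_t(u)\Psi_t}\quad\text{for }u\in S'.$$
Then $Q_t$ is a distribution on $S'$ determined by the rounds before $t$. Call round $t$ *good* if $\mathbb E_{u\sim Q_t}L_t(u)\le1/6$.

For $L\in[0,1]$, we have $(1-L/2)^{-1}\le1+L$. A good round therefore gives $\Psi_{t+1}\le\frac76\Psi_t$. Also $\Psi_0=\nu(S')\le1$. If all rounds are good, then Cauchy–Schwarz and (4) give
$$\nu(S\setminus I)^2\le\Big(\sum_{u\in S\setminus I}w_T(u)\Big)\Psi_T\le\Big(\frac34\cdot\frac76\Big)^T=\Big(\frac78\Big)^T\le\xi^2.$$
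The last step uses $15\ln(8/7)>2$.

*The probability of a good round.* Condition on the rounds before $t$. Suppose first that step 2 drew the vertices $u_i$ from $Q_t$. The pairs $(e_i,u_i)$ would then be i.i.d. from a distribution realized by $S^\star$. The error of $o_t$ on that distribution is exactly $\mathbb E_{Q_t}L_t$. By Fact A.1, its expectation is at most $d/(12d+1)<1/12$. By Markov's inequality, the round would be good with probability at least $1/2$.

We now compare this with the actual sampling rule. We have $2^{-t}\nu(u)\le w_t(u)\le\nu(u)$, and hence $\Psi_t\ge\nu(S')>\xi$. It follows that
$$Q_t(u)\le\frac{2^T}\xi\,\nu(u)\le\frac{2^T}\xi\,\nu(u\mid V').$$
Both experiments use the same $\kappa_t$. Thus the actual probability of each sample is at least $(\xi2^{-T})^n$ times its probability in the first experiment. Given any history, the round is good with probability at least $\frac12(\xi2^{-T})^n$. Multiplying over the $T$ rounds proves the lemma. ∎

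The next lemma serves both versions of Algorithm 2.

**Lemma C.1.** *Fix $h\in\mathcal H$. In the realizable version, assume that $\mathrm{err}_a(h;\mathcal D)=0$. With probability at least $1-2\delta/3$, some candidate $f$ of Algorithm 2 satisfies*
$$\mathrm{err}_b(f;\mathcal D)\le\mathrm{err}_a(h;\mathcal D)+\epsilon/4.$$

**Proof.** Since $a+\gamma\le b-\gamma$, every set in $\mathcal S$ is independent. A set of edges shattered by $\mathcal S^\star$ is a sequence of $(b-\gamma)$-conflicts that is $(a+\gamma)$-shattered by $\mathcal H$. In the realizable version it is stably shattered, because all its inputs lie in $X_0$. Thus $\mathrm{VC}(\mathcal S^\star)\le d$ in both versions.

We also have $S_h\in\mathcal S$. In the realizable version, this holds because every input of positive probability has a label that $h$ $a$-fits, so $h$ is $a$-stable there.

By Fact A.2 and Lemma 4.2, with probability at least $1-2\delta/3$ we have $\mathrm{TV}(\mu,\mathcal D_{\mathcal X})\le\epsilon/32$ and some run returns $I$ with $\nu(S_h\setminus I)\le\xi$. Let $B$ be the set of inputs of the vertices in $S_h\setminus I$. Each $x\in B$ contributes at least $\mu(x)/|Y_\gamma|$ to $\nu(S_h\setminus I)$. Hence $\mu(B)\le\epsilon/8$, and
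$$\mathcal D_{\mathcal X}\big(B\cup(\mathcal X\setminus X_0)\big)\le\epsilon/8+\epsilon/32\le\epsilon/4.$$

Now let $x\in X_0\setminus B$, and suppose that $h$ $a$-fits $(x,y)$. Choose $y'\in Y_\gamma$ with $|y-y'|\le\gamma$. Then $(x,y')\in S_h$, and so $(x,y')\in I$. Therefore $f_I$ $(b-\gamma)$-fits $(x,y')$, and it $b$-fits $(x,y)$. ∎

**Proof of Theorem 4.3.** By Lemma C.1, with probability at least $1-2\delta/3$ the list contains a candidate of error at most $\epsilon/4$. The list is independent of $S^l$, and the logarithm of its length is $O(d\log^2\frac1{\gamma\epsilon}+\log\frac1\delta)$. Apply the second guarantee of Fact A.3. ∎

**Proof of Theorem 4.4.** Take stably $a$-shattered $b$-conflicts indexed by $0,1,\dots,n$, with $n\ge1$. Choose $z_i\in\mathcal U(x_i^+)\cap\mathcal U(x_i^-)$. For $\sigma\in\{+,-\}^n$, let $h_\sigma$ witness the pattern $\sigma$ extended by $\sigma_0=+$.

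Define $\mathcal D_\sigma$ as follows. With probability $1-16\epsilon$, output $(x_0^+,y_0^+)$. Otherwise, draw an index $(i,s)\in[n]\times\{+,-\}$ uniformly and output the input $x_i^s$ with the following label.

- If $s=\sigma_i$, the label is $y_i^s$.
- If $s\ne\sigma_i$, the label is a point of $Y_\gamma$ nearest to the midpoint of $\inf h_\sigma$ and $\sup h_\sigma$ over $\mathcal U(x_i^s)$.

By stability, $h_\sigma$ $(a+\gamma)$-fits all these examples. The marginal does not depend on $\sigma$.

Draw $\sigma$ uniformly, and let $f$ be the output of a successful learner. Set $\hat\sigma_i=+$ if $|f(z_i)-y_i^+|\le b$, and $\hat\sigma_i=-$ otherwise. If $\hat\sigma_i\ne\sigma_i$, then $f$ does not $b$-fit $(x_i^{\sigma_i},y_i^{\sigma_i})$. Thus
$$\mathrm{err}_b(f;\mathcal D_\sigma)\ge\frac{8\epsilon}n\,|\{i:\hat\sigma_i\ne\sigma_i\}|.\tag{5}$$
The expected fraction of wrong signs is therefore at most $1/8+\delta\le1/4$. By subadditivity of entropy and concavity of the binary entropy $H_2$,
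$$H(\sigma\mid\hat\sigma)\le nH_2(1/4)\le0.82n.$$

The indices of the sampled examples and the learner's randomness are independent of $\sigma$. Given them, each example of the first kind is fixed, and each other label takes at most $|Y_\gamma|+1$ values. The expected number of the latter examples is $16\epsilon m_l$. The mutual information therefore satisfies
$$0.18n\le I(\sigma;\hat\sigma)\le16\epsilon m_l\log_2(|Y_\gamma|+1).\tag{6}$$
Taking $n=\mathrm{SRS}(a,b)-1$, or $n$ arbitrarily large if the dimension is infinite, gives the first term.

For the second term, take $n=1$. With probability $(1-16\epsilon)^{m_l}\ge\exp(-32\epsilon m_l)$, all examples are of the first kind. On this event, $\hat\sigma_1$ is wrong with probability $1/2$, and then (5) gives error at least $8\epsilon$. Hence $\delta\ge\frac12\exp(-32\epsilon m_l)$. ∎

**Proof of Corollary 4.5.** Apply Theorems 4.3 and 4.4 with $\gamma=(b-a)/3$. ∎

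**Proof of Theorem 4.6.** Put $a'=a+\gamma$ and $b'=b-\gamma=a'+c+\gamma$. We bound $\mathrm{SRS}(a',b')$, and may assume that it is at least $2$. Use the distributions $\mathcal D_\sigma$ from the proof of Theorem 4.4, with cutoffs $(a',b')$ and $\epsilon=1/32$. They are $(a+2\gamma)$-realizable.

Consider the example with index $(i,+)$. If $\sigma_i=+$, its label is $y_i^+$. If $\sigma_i=-$, stability at $x_i^+$ shows that its label is at most
$$h_\sigma(z_i)+a'+\gamma\le y_i^-+2a'+\gamma<y_i^+-2c.$$
Given the non-robust predictor $g$, set $\hat\sigma_i=+$ exactly when $|g(x_i^+)-y_i^+|\le c$. A wrong sign implies that $g$ misses the label of this example by more than $c$. Thus (5) holds for the non-robust error of $g$, and (6) follows with $m_0$ in place of $m_l$. We obtain $\mathrm{SRS}(a',b')\le1+O(m_0\log\frac1\gamma)$. Substitute this into Theorem 4.3. ∎

**Proof of Theorem 4.7.** Use the construction of Appendix B. Let $\mathcal H$ consist of the functions $h_{\tau,A}$ for which $\tau$ has period $n$ and $A$ contains exactly one of $x_j^+,x_j^-$ for every $j$.

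1. Since $2(a+\gamma)<3/8$, the function $h_{\tau,A}$ is $(a+\gamma)$-stable only on $A$. Distinct inputs in $A$ have disjoint perturbation sets. A stably shattered conflict must therefore use the same input $x_j^s$ twice. The labels that can be $(a+\gamma)$-fitted there differ by at most $1/4+2\gamma<2(b-\gamma)$. So no such conflict exists.

2. For each of the $2^n$ periodic sequences $\tau$, define $f_\tau(z_j)=1/2+\tau_j/8$ and $f_\tau(x_j^s)=1/2+s/8$. This function $a$-fits every example that $h_{\tau,A}$ $a$-fits, for every $A$. Apply Fact A.3.

3. Choose $\tau_1,\dots,\tau_n$ and $s_1,\dots,s_N$ independently and uniformly. Take the uniform distribution on the examples $(x_j^{s_j},y(s_j,\tau_j))$, $j\in[N]$, which is $a$-realizable. With probability at least $1-m_u/N-m_l/n\ge1/2$, a test index $j$ is absent from $S^u$ and its residue modulo $n$ is absent from $S^l$. Conditional on such a choice of all the indices, $(s_j,\tau_j)$ is uniform and independent of the output. By (B), the expected error is at least $1/8>\epsilon+\delta$. ∎

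## Appendix D. Proofs for Section 5

**Proof of Theorem 5.1.** Apply Lemma C.1 to a hypothesis whose error is within $\epsilon/4$ of the infimum. With probability at least $1-2\delta/3$, some candidate is within $\epsilon/2$ of the infimum. The logarithm of the list length is $O(d\log^2\frac1{\gamma\epsilon}+\log\frac1\delta)$. Apply the first guarantee of Fact A.3. ∎

**Proof of Theorem 5.2.** Take $a$-shattered $b$-conflicts indexed by $0,\dots,n$, with $n\ge1$ and common perturbations $z_i$. Let $\sigma_0=+$, and draw $\sigma_1,\dots,\sigma_n$ independently with $\Pr[\sigma_i=+]=3/4$. Let $h_\sigma$ witness this pattern, and put $\theta=48\epsilon$.

With probability $1-\theta$, the distribution $\mathcal D_\sigma$ outputs $(x_0^+,y_0^+)$. Otherwise, it picks a block $i\in[n]$ uniformly and outputs
$$(x_i^+,y_i^{\sigma_i})\ \text{ with probability }\tfrac23,\qquad(x_i^-,y_i^-)\ \text{ with probability }\tfrac13.$$
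The marginal does not depend on $\sigma$. The error of $h_\sigma$ on block $i$ is at most $c_i$, where $c_i=1/3$ if $\sigma_i=+$ and $c_i=2/3$ otherwise. We have $\mathbb Ec_i=5/12$.

Let $\ell_i$ be the error at cutoff $b$ of the learner's output $f$ on block $i$. Condition on block $i$ being absent from the labeled sample, so that $\sigma_i$ is independent of $f$. There are two cases.

- If $|f(z_i)-y_i^-|>b$, then $f$ fails on every example of the block with label $y_i^-$. Their expected mass is $\frac34\cdot\frac13+\frac14=\frac12$.
- Otherwise $|f(z_i)-y_i^+|>b$, and $f$ fails on every example of the block with label $y_i^+$. Their expected mass is $\frac34\cdot\frac23=\frac12$.

Suppose that $m_l\le n/(12\theta)$. Each block is then absent with probability at least $11/12$. Hence $Z=\frac1n\sum_i(\ell_i-c_i)$ satisfies
$$\mathbb EZ\ge\frac{11}{24}-\frac5{12}=\frac1{24}.$$
Since $Z\le1$, we get $\Pr[Z>1/48]\ge1/48$. The excess error is at least $\theta Z$, so for some $\sigma$ it exceeds $\epsilon$ with probability at least $1/48>\delta$. A successful learner therefore needs $m_l>n/(576\epsilon)$. ∎

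**Proof of Theorem 5.4.** *Upper bound.* Let $\hat\mu$ be the empirical distribution of $S^u$, and condition on $\mathrm{TV}(\hat\mu,\mu)\le\epsilon/32$ (Fact A.2). Since $\Delta_p\in[-1,1]$, its expectations under $\mu$ and $\hat\mu$ differ by at most $\epsilon/16$. Therefore
$$\hat E:=\mathrm{Ent}_p(3\epsilon/16;\hat\mu)\le\mathrm{Ent}_p(\epsilon/8;\mu).$$
The learner chooses $\Pi$ within $1$ of the infimum that defines $\hat E$, and draws $\lceil\exp(\hat E+1)\ln(3/\delta)\rceil$ candidates from it.

Fix $h$ with risk within $\epsilon/4$ of the infimum. With probability at least $1-\delta/3$, some candidate $f$ has $\mathbb E_{\hat\mu}\Delta_p(f,h;x)\le3\epsilon/16$. For this candidate,
$$R_p(f;\mathcal D)-R_p(h;\mathcal D)\le\mathbb E_\mu\Delta_p(f,h;x)\le\epsilon/4.$$
Fact A.3 completes the upper bound.

*Lower bound.* Let $\mathcal A$ be a successful learner for $\mu$ that uses $m$ labels. Put $Y=Y_{\epsilon/p}$, $k=|Y|=\lceil p/\epsilon\rceil+1$, and $T=\lceil2\ln k/\epsilon^2\rceil$. Obtain $f_1,\dots,f_T$ by running $\mathcal A$ independently on samples from $(\mu\times\mathrm{Unif}(Y))^m$. Let $\Pi$ be the law of $\bar f=\frac1T\sum_tf_t$.

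Fix $h\in\mathcal H$, and let $g_t(x,y)=r(f_t;x,y)^p-r(h;x,y)^p$. For the analysis only, let $\mathcal D_t$ have marginal $\mu$ and conditional label distribution
$$\mathcal D_t(y\mid x)\propto\exp\Big(\epsilon\sum_{s<t}g_s(x,y)\Big),\qquad y\in Y.$$
Condition on the earlier runs. On a sample from $\mathcal D_t^m$, the learner would achieve $\mathbb E_{\mathcal D_t}g_t\le\epsilon$ with probability at least $1/2$. The actual probability of each sample is at least $k^{-m}$ times its probability under $\mathcal D_t^m$. Hence all $T$ runs achieve this inequality with probability at least $(k^{-m}/2)^T$.

On that event, apply Fact A.4 at each $x$ and integrate:
$$\mathbb E_\mu\max_{y\in Y}\frac1T\sum_tg_t(x,y)\le\epsilon+\frac{\ln k}{\epsilon T}+\frac\epsilon2\le2\epsilon.$$
The loss $r(f;x,y)^p$ is convex in $f$ and $p$-Lipschitz in $y$. Every label is within $\epsilon/(2p)$ of $Y$. It follows that $\mathbb E_\mu\Delta_p(\bar f,h;x)\le3\epsilon$. Since $\Pi$ does not depend on $h$,
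$$\mathrm{Ent}_p(3\epsilon;\mu)\le T(m\ln k+\ln2)\le\frac{3(m+1)\ln^2k}{\epsilon^2}.\qquad∎$$

**Proof of Theorem 5.6.** Choose a finitely supported $\mu'$ with $\mathrm{TV}(\mu,\mu')\le\epsilon/4$, and let $X_0$ be its support. Let $K=\lceil2p/\epsilon\rceil\le3p/\epsilon$, and define
$$V=X_0\times\{+,-\}\times\{0,1/K,\dots,1\}.$$
Let $\nu$ be the product of $\mu'$ with the uniform distributions. Read $(x,+,t)$ as the statement "the function is at least $t$ on $\mathcal U(x)$", and $(x,-,t)$ as "the function is at most $t$ on $\mathcal U(x)$". Join $(x,+,t)$ to $(x',-,t')$ when $\mathcal U(x)\cap\mathcal U(x')\ne\emptyset$ and $t>t'$.

The set $S_h$ of statements true of $h$ is independent. On every edge, $t-t'\ge1/K$. Thus edges shattered by the concepts $S_h^\star$ satisfy Definition 5.5 with thresholds $(t+t')/2$ and margin $1/(2K)\ge\epsilon/(6p)$. The partial class therefore has VC dimension at most $\mathrm{Rfat}(\epsilon/(6p))$.

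For an independent set $I$, define
$$f_I(z)=\max\big(\{0\}\cup\{t:(x,+,t)\in I\text{ for some }x\text{ with }z\in\mathcal U(x)\}\big).$$
It satisfies the positive statements in $I$ by construction, and the negative ones by independence. Let $\Pi$ be the law of $f_I$ when $I$ is generated by Algorithm 1 with $d=1+\mathrm{Rfat}(\epsilon/(6p))$ and $\xi=\epsilon/(8(K+1))$.

Fix $h$. With probability at least $q(d,\xi)$, we have $\nu(S_h\setminus I)\le\xi$. The inputs that occur in $S_h\setminus I$ then have $\mu'$-mass at most $2(K+1)\xi=\epsilon/4$. Together with $\mathcal X\setminus X_0$, they have $\mu$-mass at most $\epsilon/2$.

At every other input $x$, the function $f_I$ satisfies all the grid statements about $x$ that are true of $h$. Hence
$$\inf_{\mathcal U(x)}h-\frac1K\le f_I(z)\le\sup_{\mathcal U(x)}h+\frac1K\qquad\text{for all }z\in\mathcal U(x).$$
So $r(f_I;x,y)\le r(h;x,y)+1/K$ for every $y$, and $\Delta_p(f_I,h;x)\le p/K\le\epsilon/2$. Since $\Delta_p\le1$ everywhere, $\mathbb E_\mu\Delta_p(f_I,h;x)\le\epsilon$. We conclude that $\mathrm{Ent}_p(\epsilon;\mu)\le\ln(1/q(d,\xi))$, which is the first bound. The second follows from Theorem 5.4. ∎

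**Proof of Proposition 5.7.** That $\mathrm{RS}_{\mathcal U}$ does not characterize supervised learning is due to [21]. We give a construction for completeness.

Let $\mathcal C\subseteq W^J$ be the class of Fact A.5. The domain consists of distinct points $x^+_{j,w}$, $x^-_{j,w}$, $v_{j,w}$ and $z_{j,w,w'}$, for $j\in J$ and distinct $w,w'\in W$. Set
$$\mathcal U(x^+_{j,w})=\{x^+_{j,w}\}\cup\{z_{j,w,w'}:w'\ne w\},\qquad\mathcal U(x^-_{j,w})=\{x^-_{j,w},v_{j,w}\}\cup\{z_{j,w',w}:w'\ne w\}.$$
Every other point has perturbation set $\mathcal X$. Let $\mathcal H=\{h_c:c\in\mathcal C\}$, where
$$h_c(x^+_{j,w})=1,\qquad h_c(x^-_{j,w})=0,\qquad h_c(v_{j,w})=\mathbb I[c(j)\ne w],\qquad h_c(z_{j,w,w'})=\mathbb I[c(j)=w].$$
The only perturbation sets on which $h_c$ is constant are those of $x^+_{j,c(j)}$, where it equals $1$, and of $x^-_{j,c(j)}$, where it equals $0$.

A robustly shattered pair must therefore be $(x^+_{j,w},x^-_{j,w'})$ with $w\ne w'$. Its two alternatives are $c(j)=w$ and $c(j)=w'$. Two such pairs with the same $j$ cannot be shattered, since the alternative chosen on the first determines $c(j)$. Two with different $j$ cannot be shattered by Fact A.5. So $\mathrm{RS}_{\mathcal U}\le1$, and Lemma 6.1 gives the dimension bounds.

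Now suppose that there were a supervised robust learner. Convert each multiclass example $(j,w)$ into $(x^+_{j,w},1)$ or $(x^-_{j,w},0)$ by a fair coin. The resulting distribution is $0$-realizable. Given the learner's output $f$, predict at $j$ a label $w$ for which $f>1/2$ on $\mathcal U(x^+_{j,w})$ and $f<1/2$ on $\mathcal U(x^-_{j,w})$, or an arbitrary label if there is none. The points $z_{j,w,w'}$ ensure that at most one such $w$ exists.

The multiclass error is at most $2\Pr[r(f;x,y)\ge1/2]$. This is bounded by both $2\,\mathrm{err}_b(f)$ and $2^{p+1}R_p(f)$. Thus $\mathcal C$ would be PAC learnable, contradicting Fact A.5. ∎

## Appendix E. Proofs for Section 6

**Proof of Lemma 6.1.** Since $a<1/2$, a binary function is $a$-stable at $x$ exactly when it is constant on $\mathcal U(x)$. Suppose that $h$ $a$-fits the upper example of a $b$-conflict and $h'$ $a$-fits the lower one. Their constant values on the respective perturbation sets satisfy
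$$h\ge y^+-a>y^-+a\ge h',$$
so these values are $1$ and $0$. This gives $\mathrm{RS}(a,b)\le\mathrm{RS}_{\mathcal U}$. Choosing $y^+=1$ and $y^-=0$ gives the reverse inequality.

Similarly, the inequalities $h\ge t+\gamma>t-\gamma\ge h'$ in Definition 5.5 force the values $1$ and $0$. Conversely, $t=1/2$ works for any robustly shattered pair. Hence $\mathrm{Rfat}(\gamma)=\mathrm{RS}_{\mathcal U}$.

Under stable shattering, $h_\sigma$ is constant on each of two intersecting perturbation sets, and hence on their union. So the sets $\mathcal U(x_i^+)$ receive every binary pattern, and $\mathrm{SRS}(a,b)\le\mathrm{VC}_{\mathcal U}$. Conversely, inputs $x_i$ that witness $\mathrm{VC}_{\mathcal U}$ give the stably shattered conflicts $((x_i,1),(x_i,0))$. ∎

**Proof of Corollary 6.2.** Apply Theorem 5.1 with $a=0$, $b=1/4$ and $\gamma=1/8$, and use Lemma 6.1. For binary labels, $\mathrm{err}_0(h;\mathcal D)$ is the robust 0-1 error of $h\in\mathcal H$. Thresholding the output $f$ at $1/2$ gives a classifier with robust error at most $\mathrm{err}_{1/4}(f;\mathcal D)$. This proves the upper bound.

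For the lower bound, use the proof of Theorem 5.2 with $y_i^+=1$ and $y_i^-=0$. All its distributions then have binary labels. ∎
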